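# How much serial dependence can the weighted dHSIC test bear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manfoumbi Djonguet and Nkiet made the $d$HSIC statistic asymptotically normal for i.i.d. samples by inserting deterministic weights. We study how far their null limit extends to stationary ergodic samples, with the same variance estimator and critical value. We assume independent component series, a positive null variance, and kernel autocovariances whose decay exponents have pairwise sums above $1/2$. This constant is sharp. The limit holds for all such samples with trivial remote past if and only if the centred weights have vanishing autocorrelations and uniformly bounded normalized Fourier sums. Rudin–Shapiro weights qualify, while the two original examples do not. We then prove that one bounded deterministic array gives a weighted central limit theorem, with the i.i.d. variance, for every centred ergodic sequence with uniformly integrable periodogram. No admissible array works for all weakly mixing sequences.

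## 1. INTRODUCTION

Functional observations are often consecutive pieces of a time series, so it matters whether a test of joint independence survives serial dependence. Pfister et al. (2018) introduced the $d$-variable Hilbert–Schmidt independence criterion ($d$HSIC) for i.i.d. samples. Following Ahmad (1993) and Makigusa and Naito (2020), Manfoumbi Djonguet and Nkiet (2022) inserted deterministic weights in its estimator and obtained a normal null limit. Laumann et al. (2026) reached such a limit by a martingale construction. For weakly dependent data, kernel tests have been calibrated by multiplier bootstraps (Chwialkowski et al. (2014), Diz-Castro et al. (2026)) and by sample splitting with self-normalization (Ghoshal and Shao (2026)).

For i.i.d. data, only the mean square of the weights enters the limit. Under serial dependence their arrangement matters too, and the question becomes one of probability: for how many stationary sequences can a single deterministic array produce a central limit theorem? Unweighted sums may fail to be asymptotically normal under strong mixing (Herrndorf (1983)), and under ergodicity with $N$-tuplewise independence (Bradley and Pruss (2009)). The closest positive result is due to Peligrad and Wu (2010). They showed that the Fourier sums of a square-integrable sequence with trivial remote past are asymptotically normal at almost every frequency. There, as in the theorem of Sudakov (1978) on typical weighted sums, the exceptional coefficients depend on the process.

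In this paper the weights are fixed before the process is chosen. We characterize the arrays that work for all sequences with trivial remote past. Our main result is the existence of an array that works under ergodicity and uniform integrability of the periodogram alone. We also show that no array covers all weakly mixing sequences. The statistic is recalled in Section 2, the results are stated in Section 3, and examples follow in Section 4. Section 5 contains the proofs.

## 2. THE WEIGHTED STATISTIC AND STATIONARY SAMPLES

Let $d\ge2$, and let $X_j=(X_j^{(1)},\dots,X_j^{(d)})$, $j\in\mathbb Z$, be strictly stationary with values in a product of compact metric spaces $\mathcal X_\ell$. Each $\mathcal X_\ell$ carries a reproducing kernel $K_\ell$, and $K$ is the product kernel. We assume throughout:

$(\mathscr A_1)$: each $K_\ell$ is continuous, and there are $x_0^\ell,x_1^\ell\in\mathcal X_\ell$ with $K_\ell(x_0^\ell,x_0^\ell)=K_\ell(x_1^\ell,x_1^\ell)=1$ and $\kappa_\ell:=K_\ell(x_0^\ell,x_1^\ell)\in\,]-1,1[$.

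The two points serve only for counterexamples. Gaussian kernels satisfy $(\mathscr A_1)$ on compact subsets of $L^2([0,1])$ with at least two elements.

Write the weights as $w_{j,n}=1+a_{j,n}$ for $1\le j\le n$, and put $a_{j,n}=0$ for other $j$. They are called *admissible* if they satisfy the conditions of Manfoumbi Djonguet and Nkiet (2022):

$(\mathscr A_2)$: $\sum_j a_{j,n}=O(1)$;

$(\mathscr A_3)$: the $w_{j,n}$ are positive and uniformly bounded;

$(\mathscr A_4)$: $n^{-1}\sum_j a_{j,n}^2\to v>0$.

Let $m=\mathbb EK(X_0,\cdot)$, $m_\ell=\mathbb EK_\ell(X_0^{(\ell)},\cdot)$ and $\nu=\bigotimes_\ell m_\ell$, so that $d\mathrm{HSIC}=\|m-\nu\|^2$. Let $\widehat m$ and $\widehat m_\ell$ be the empirical means over $X_1,\dots,X_n$, and let $\widehat\nu=\bigotimes_\ell\widehat m_\ell$. The naive and weighted estimators are

$$\widetilde D_n=\|\widehat m-\widehat\nu\|^2,\qquad \widehat D_n=\widetilde D_n-\frac2n\sum_{j=1}^n a_{j,n}\widehat\nu(X_j).\tag{1}$$

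The test compares $\mathcal T_n=\sqrt n\,\widehat D_n/\widehat\sigma_n$ with standard normal quantiles, where $\widehat\sigma_n^2$ is $4v$ times the empirical variance of $\widehat m(X_1),\dots,\widehat m(X_n)$. Put

$$\mathcal V(x)=\nu(x)-\mathbb E\nu(X_0),\qquad \phi_j^\ell=K_\ell(X_j^{(\ell)},\cdot)-m_\ell,\qquad \rho_\ell(h)=\mathbb E\langle\phi_0^\ell,\phi_h^\ell\rangle .$$

We denote by $\mathscr N$ the class of ergodic processes $X$ whose $d$ component series are mutually independent, for which $\mathbb E\mathcal V(X_0)^2>0$, and which satisfy:

$(\mathscr A_5)$: $\rho_\ell(h)=O(h^{-\alpha_\ell})$ for some $\alpha_\ell\in[0,1[$ with $\alpha_k+\alpha_\ell>1/2$ whenever $k\ne\ell$.

One exponent may be zero, which leaves the autocovariances of that series unrestricted.

A stationary process $X$ is *regular* if its remote past $\bigcap_k\sigma(X_j:j\le-k)$ is trivial. With $T$ denoting the shift, it is *weakly mixing* if $n^{-1}\sum_{h=1}^n|\mathrm{Cov}(f,f\circ T^h)|\to0$ for every square-integrable function $f$ of the process. Strongly mixing processes are regular, whatever the rate, and so are causal functions of i.i.d. sequences. Regularity implies weak mixing, which implies ergodicity.

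## 3. CHOICE OF WEIGHTS AND ASYMPTOTIC NORMALITY

Let $Y=(Y_j)$ be real, stationary, centred and square-integrable. We say that the weights *normalize* $Y$ if

$$S_n(Y):=\frac1{\sqrt n}\sum_{j=1}^na_{j,n}Y_j\ \stackrel{\mathscr D}{\longrightarrow}\ \mathcal N(0,v\,\mathbb EY_0^2).$$

Put $e(\theta)=\exp(2\pi\mathrm i\theta)$ and $a_n^\sharp(\theta)=n^{-1/2}\sum_ja_{j,n}e(j\theta)$. The weights are called

- *flat* if $A:=\sup_n\|a_n^\sharp\|_\infty<\infty$;
- *white* if $r_n(h):=n^{-1}\sum_ja_{j,n}a_{j+h,n}\to0$ for every $h\ge1$.

**Theorem 1.** *For admissible weights, the following are equivalent:*

*(i) they are flat and white;*

*(ii) they normalize every centred, square-integrable, regular sequence;*

*(iii) $\mathcal T_n\stackrel{\mathscr D}{\to}\mathcal N(0,1)$ for every regular $X\in\mathscr N$.*

*If they are not flat, there is a regular $X\in\mathscr N$ for which $|\mathcal T_n|\to\infty$ in probability along a subsequence.*

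Regularity supplies martingale differences from which normality can be derived. Well-chosen weights work even without them. Put $J_n(\theta)=n^{-1/2}\sum_{j=1}^nY_je(j\theta)$. The periodograms $|J_n|^2$ are uniformly integrable under $d\theta\otimes\mathbb P$ when

$$\lim_{M\to\infty}\ \sup_n\int_0^1\mathbb E\,(|J_n(\theta)|-M)_+^2\,d\theta=0.\tag{U}$$

**Theorem 2.** *There is a deterministic array of admissible, flat and white weights that normalizes every centred, square-integrable, ergodic sequence satisfying* (U). *For this array, $\mathcal T_n\stackrel{\mathscr D}{\to}\mathcal N(0,1)$ whenever $X\in\mathscr N$ and $(\mathcal V(X_j))$ satisfies* (U).

Condition (U) cannot be replaced by weak mixing, whatever the weights.

**Theorem 3.** *For every admissible array there is a bounded, centred, weakly mixing sequence that it does not normalize. There is also a weakly mixing $X\in\mathscr N$ for which $\mathcal T_n$ does not converge in distribution to $\mathcal N(0,1)$.*

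The constant in $(\mathscr A_5)$ cannot be improved either.

**Proposition 1.** *There is a regular process with independent component series, $\mathbb E\mathcal V(X_0)^2>0$ and $\rho_\ell(h)=O(h^{-1/4})$ for all $\ell$, such that no admissible, flat and white weights give $\mathcal T_n\stackrel{\mathscr D}{\to}\mathcal N(0,1)$.*

**Remark 1.** These limits hold for each fixed process, and no uniformity over processes is claimed. For the test, they concern the null hypothesis only. The array of Theorem 2 comes from a probabilistic argument and is not explicit. We do not know whether some admissible array normalizes every centred ergodic sequence having a spectral density.

## 4. EXAMPLES

A bounded sequence $(c_j)$ with $|c_j|\le1$ gives positive weights through $a_{j,n}=(c_j-\bar c_n)/3$, where $\bar c_n$ is the mean of its first $n$ terms.

*The original weights.* Manfoumbi Djonguet and Nkiet (2022) consider $a_{j,n}=(-1)^j\gamma$ and $a_{j,n}=\sin(j\pi\gamma)$. For $0<\gamma<1$, the limits of $r_n(h)$ are $(-1)^hv$ and $v\cos(h\pi\gamma)$. Neither array is white or flat. By Theorem 1, each has a regular null process on which the rejection probability tends to one along a subsequence.

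*Rudin–Shapiro weights.* Let $c_j=(-1)^{q(j)}$, where $q(j)$ counts the possibly overlapping blocks $11$ in the binary expansion of $j$. The resulting weights are flat (Rudin (1959)) and white (Queffélec (2010)), so Theorem 1 applies.

*Random signs.* Almost every sequence of independent signs fails to be flat (Salem and Zygmund (1954)). A typical draw therefore does not prove Theorem 2.

*Sequences satisfying* (U). It suffices that $\int\mathbb E|J_n|^4$ be bounded. This holds when the covariances are square-summable and the fourth cumulants are absolutely summable. In particular, Theorem 2 covers the counterexamples of Bradley and Pruss (2009) with $N\ge4$.

*Flat and white weights do not suffice for Theorem 2.* The sequence $c_j=\cos(2\pi\sqrt2j^2)$ gives white weights, which are flat by the bound of Hardy and Littlewood (1914) for quadratic exponential sums. Let $Y_j=\cos2\pi(\sqrt2j^2+\beta j+\beta')$, with $\beta,\beta'$ independent and uniform on $[0,1]$. This sequence is ergodic, and the same bound shows that $J_n$ is uniformly bounded. By the product formula for cosines, $S_n(Y)$ is a uniformly bounded variable plus $o_P(1)$. Hence these weights do not normalize $Y$, whereas those of Theorem 2 do.

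## 5. PROOFS

### 5.1. PRELIMINARY RESULTS

The letters $c,C$ denote positive constants. We write $S_n(f)$ for $S_n((f\circ T^j))$. For flat weights, the spectral theorem gives

$$\|S_n(f)\|_2\le A\|f\|_2 .\tag{2}$$

Consequently, the centred functions $f$ normalized by a flat array form a closed subset of $L^2$. Under weak mixing, for uniformly bounded $c_{j,n}$ and $f\in L^1$,

$$\frac1n\sum_{j=1}^nc_{j,n}(f\circ T^j-\mathbb Ef)\to0\quad\text{in }L^1.\tag{3}$$

For $f\in L^2$ this follows by computing the variance, and the general case follows by density.

A countable family of independent regular processes is jointly regular. Indeed, conditional expectations given the joint past factorize on finite products of functions of the separate processes, and these products span a dense subspace of $L^2$.

**Lemma 1.** *(a) If $X\in\mathscr N$, then $\sqrt n\widetilde D_n=o_P(1)$.*

*(b) Let $X$ be ergodic with $m=\nu$ and $\mathbb E\mathcal V(X_0)^2>0$. If admissible flat weights normalize $(\mathcal V(X_j))$, then $\mathcal T_n\stackrel{\mathscr D}{\to}\mathcal N(0,1)$ if and only if $\sqrt n\widetilde D_n=o_P(1)$.*

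*Proof.* (a) Substitute $K_\ell(X_j^{(\ell)},\cdot)=m_\ell+\phi_j^\ell$. Up to the order of the factors,

$$\widehat m-\widehat\nu=\sum_{|I|\ge2}\Big(\frac1n\sum_j\bigotimes_{\ell\in I}\phi_j^\ell-\bigotimes_{\ell\in I}(\widehat m_\ell-m_\ell)\Big)\otimes\bigotimes_{\ell\notin I}m_\ell .$$

Take distinct $k,\ell\in I$. By independence, the two terms in brackets have mean squared norms $O(n^{-1}\sum_{h=1}^nh^{-\alpha_k-\alpha_\ell})$ and $O(n^{-\alpha_k-\alpha_\ell})$. Both are $o(n^{-1/2})$.

(b) The mean ergodic theorem gives $\widehat m\to m$ and $\widehat\nu\to\nu$ in probability, in norm and hence uniformly. Thus $\widehat\sigma_n^2\to4v\,\mathbb E\mathcal V(X_0)^2$ in probability; this step does not use flatness. Applying (2) to the coordinates in an orthonormal basis gives

$$\Big\|n^{-1/2}\sum_ja_{j,n}K(X_j,\cdot)\Big\|=O_P(1).$$

So $\widehat\nu$ may be replaced by $\nu$ in the weighted sum of (1), with error $o_P(n^{-1/2})$. By $(\mathscr A_2)$ we get $\mathcal T_n=W_n+N_n$, where $W_n=\sqrt n\widetilde D_n/\widehat\sigma_n\ge0$ and $N_n\stackrel{\mathscr D}{\to}\mathcal N(0,1)$. Sufficiency follows. Conversely, if $\mathcal T_n$ has the same limit, then $\mathbb E[\arctan(N_n+W_n)-\arctan N_n]\to0$. As $N_n$ is tight, this forces $W_n=o_P(1)$. $\square$

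The next lemma uses martingale approximation, as in Gordin (1969) and Peligrad and Wu (2010).

**Lemma 2.** *Let $T$ be invertible and measure-preserving, and let $\mathcal F_j=T^{-j}\mathcal F_0$ be an increasing filtration. Let $(a_{j,n})$ be bounded and flat. Suppose that, for all $G\in L^1$ and $h\ge0$,*

$$\frac1n\sum_ja_{j,n}a_{j+h,n}\,G\circ T^j\to v\,\mathbf 1_{h=0}\,\mathbb EG\quad\text{in }L^1.\tag{4}$$

*If $f\in L^2(\mathcal F_\infty)$ and $\mathbb E(f|\mathcal F_{-\infty})=0$, then for every real $u$,*

$$\mathbb E(e^{\mathrm iuS_n(f)}|\mathcal F_{-\infty})\to e^{-u^2v\|f\|_2^2/2}\quad\text{in }L^1.$$

*Proof.* By (2) and martingale convergence, we may assume that $f=\sum_{|k|\le q}f_k\circ T^k$, with $f_k\in L^2(\mathcal F_0)$ and $\mathbb E(f_k|\mathcal F_{-1})=0$. Then $S_n(f)$ is the sum over $j$ of the martingale differences

$$n^{-1/2}\Big(\sum_ka_{j-k,n}f_k\Big)\circ T^j.$$

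Their conditional variances add up to

$$\sum_{k,l}\frac1n\sum_ja_{j-k,n}a_{j-l,n}\,\mathbb E(f_kf_l|\mathcal F_{-1})\circ T^j,$$

which tends to $v\sum_k\|f_k\|_2^2=v\|f\|_2^2$ by (4). The Lindeberg condition follows from stationarity and the boundedness of the weights.

These properties persist under $\mathbb P(\cdot|E_n)$ whenever $E_n\in\mathcal F_{-\infty}$ and $\inf_n\mathbb P(E_n)>0$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1), applied along subsequences, therefore gives

$$\mathbb E\big[(e^{\mathrm iuS_n(f)}-e^{-u^2v\|f\|_2^2/2})\mathbf 1_{E_n}\big]\to0$$

for all choices of $E_n\in\mathcal F_{-\infty}$. This is equivalent to the assertion. $\square$

**Lemma 3.** *Let $V$ be centred and weakly mixing, with $|V_j|\le1/8$. There is a weakly mixing $X\in\mathscr N$, regular if $V$ is, such that for all admissible weights:*

*(a) if $\mathcal T_n\stackrel{\mathscr D}{\to}\mathcal N(0,1)$, then the weights normalize $V$;*

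*(b) if $|S_n(V)|\to\infty$ in probability along a subsequence, then so does $|\mathcal T_n|$.*

*Proof.* Let $B_j=\mathbf 1\{U_j\le1/4+V_j\}$, where the $U_j$ are i.i.d. uniform and independent of $V$. Put $X_j^{(1)}=x^1_{B_j}$. Let the other components be independent i.i.d. sequences, uniform on $\{x_0^\ell,x_1^\ell\}$. Then

$$\mathcal V(X_j)=-\lambda(B_j-\tfrac14),\qquad\lambda=\frac{1-\kappa_1}2\prod_{\ell\ge2}\frac{1+\kappa_\ell}2>0.$$

The process inherits weak mixing or regularity from $V$, and it belongs to $\mathscr N$ with $\alpha_1=0$.

Code $x_0^\ell,x_1^\ell$ by the signs $\epsilon_j^\ell=-1,+1$, with sample mean $\bar\epsilon^\ell$. Then

$$\widehat m_\ell(X_j^{(\ell)})=\tfrac12(1+\kappa_\ell)+\tfrac12(1-\kappa_\ell)\,\bar\epsilon^\ell\epsilon_j^\ell .$$

Expand the factors with $\ell\ge2$ in $n^{-1/2}\sum_ja_{j,n}\widehat\nu(X_j)$. Conditioning on $B$ shows that each term containing one of their signs is $o_P(1)O_P(1)$. With $(\mathscr A_2)$, Lemma 1(a) and the consistency of $\widehat\sigma_n$, this yields

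$$\mathcal T_n=(1+o_P(1))\frac4{\sqrt{3v}}S_n(B-\tfrac14)+o_P(1).$$

Given $V$, the difference $S_n(B-\frac14)-S_n(V)$ is a sum of independent centred terms of size $O(n^{-1/2})$. By (3), its conditional variance tends to $v(3/16-\mathbb EV_0^2)$. The difference is thus tight, which proves (b). Moreover,

$$\mathbb Ee^{\mathrm iuS_n(B-1/4)}=e^{-u^2v(3/16-\mathbb EV_0^2)/2}\,\mathbb Ee^{\mathrm iuS_n(V)}+o(1),$$

which proves (a). $\square$

The last two lemmas produce a random vector that is bounded in time and in frequency, yet has nearly Gaussian linear forms.

Let $p$ be an odd prime and $e_p(t)=e(t/p)$. Index $\mathbb C^p$ by $\mathbb Z/p\mathbb Z$, and let $F$ be the unitary discrete Fourier transform. We regard $\mathbb C^p$ as $\mathbb R^{2p}$, with $\langle x,y\rangle=\mathrm{Re}\,x^*y$. Let $\mathcal G$ be the finite family of isometries

$$(Ux)(j)=\zeta\,e_p(\xi j)\,x(rj+t),\qquad\zeta^4=1,\quad \xi,t,r\in\mathbb Z/p\mathbb Z,\quad r\ne0 .$$

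Each of them permutes the moduli of the coordinates of $x$, and also those of $Fx$.

We use two bounds of Weil (see Schmidt (1976), Chapter II):

$$\Big|\sum_{r\ne0}e_p(kr+k'/r)\Big|\le2\sqrt p,\qquad\Big|\sum_h\chi(h)\overline{\chi(h+l)}e_p(\eta h)\Big|\le2\sqrt p.\tag{5}$$

Here $(k,k')\neq(0,0)$, $l\eta\ne0$, and $\chi$ is any multiplicative character, with $\chi(0)=0$.

**Lemma 4.** *Let $\Gamma$ be a real-linear operator on $\mathbb C^p$ with $\|\Gamma\|\le1$, and let $\|y\|_2=1$. Then, with an absolute constant $C$,*

$$\operatorname*{avg}_{U\in\mathcal G}\Big(\langle\Gamma Uy,Uy\rangle-\frac{\operatorname{tr}\Gamma}{2p}\Big)^2\le C\Delta,\qquad\Delta=\|y\|_4^4+\|Fy\|_4^4+p^{-1/2}.$$

*Proof.* Put

$$\Omega(h,\eta)=\sum_j\overline{y(j)}\,y(j+h)e_p(\eta j),\qquad\mu=|\Omega|^2/p,$$

$$R(h,l)=\sum_j\overline{y(j)}\,y(j+h)\,y(j+l)\,\overline{y(j+h+l)}.$$

Orthogonality gives the first identity below. Fourier inversion and the symmetry of $R$ then give the second:

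$$R(h,l)=\sum_\eta\mu(h,\eta)e_p(\eta l),\qquad|\Omega(h,\eta)|^2=\sum_{l,\eta'}\mu(l,\eta')e_p(\eta'h-\eta l).\tag{6}$$

Since $\Omega(0,0)=1$, $\mu$ is a probability measure. By Parseval's identity it gives masses $\|y\|_4^4$ and $\|Fy\|_4^4$ to the two coordinate axes.

Write $\Gamma x=Hx+\overline{Lx}$, where $H$ and $L$ are complex matrices of norm at most one. Then

$$\langle\Gamma x,x\rangle=\mathrm{Re}(x^*Hx+x^\top Lx),\qquad\operatorname{tr}\Gamma=2\,\mathrm{Re}\operatorname{tr}H.$$

We treat the two terms separately, with $x=Uy$.

First, expand $H_{j,j+h}=\sum_\eta c(h,\eta)e_p(\eta j)$. We have $\sum|c(h,\eta)|^2\le1$, $c(0,0)=\operatorname{tr}H/p$ and

$$x^*Hx=\sum_{h,\eta}c(h,\eta)\,e_p(\xi h-\eta t/r)\,\Omega(rh,\eta/r).$$

Averaging over $\xi$ and $t$ gives

$$\operatorname{avg}|x^*Hx-c(0,0)|^2\le\max_{(h,\eta)\ne(0,0)}\operatorname*{avg}_r|\Omega(rh,\eta/r)|^2 .$$

By (6), the last average equals $\sum_{l,\eta'}\mu(l,\eta')\operatorname{avg}_re_p(\eta'hr-\eta l/r)$. The trivial bound on the axes and (5) elsewhere show that it is at most $C\Delta$.

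Secondly, put $L_k(h)=L_{k+h,k-h}$ and $y_k(h)=y(k+h)y(k-h)$. Then

$$x^\top Lx=\zeta^2\sum_ke_p(2\xi k)\sum_hL_k(h)\,y_{rk+t}(rh),$$

and so

$$\operatorname{avg}|x^\top Lx|^2=\frac1p\sum_{k,k'}\operatorname*{avg}_r\Big|\sum_hL_k(h)y_{k'}(rh)\Big|^2 .$$

At the cost of a factor $2$, separate the term $h=0$. It contributes at most $\|y\|_4^4$. For the other terms, expand $L_k$ in multiplicative characters and use their orthogonality in $r$. Since $\sum_{k,h}|L_k(h)|^2\le p$, these terms contribute at most

$$\frac1{p-1}\max_\chi\sum_k\Big|\sum_h\chi(h)y_k(h)\Big|^2 .$$

The sum over $k$ equals

$$\sum_{h,l}\chi(h)\overline{\chi(h+l)}R(l,2h+l)=\sum_{l,\eta}\mu(l,\eta)\sum_h\chi(h)\overline{\chi(h+l)}\,e_p(\eta(2h+l)).$$

The inner sum has modulus at most $p-1$ on the axes and at most $2\sqrt p$ elsewhere, by (5). This again gives $C\Delta$. $\square$

We recall the Gaussian facts needed next (see Ledoux (2001)). Let $g,g'$ be independent standard Gaussian vectors, and put $g_t=tg+\sqrt{1-t^2}\,g'$. For Lipschitz functions $G$ and $G'$,

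$$\mathrm{Cov}(G(g),G'(g))=\int_0^1\mathbb E\big[\nabla G(g)\cdot\nabla G'(g_t)\big]\,dt.\tag{7}$$

If $G$ is real and $\lambda$-Lipschitz, then $\mathrm{Var}\,G(g)\le\lambda^2$ and, for $t\ge0$,

$$\mathbb P(G(g)-\mathbb EG(g)\ge t)\le e^{-t^2/(2\lambda^2)}.\tag{8}$$

Also, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák (1967)).

Take $g$ in $\mathbb R^{2p}=\mathbb C^p$, and let $Q$ be the nearest-point map onto the convex set

$$\mathcal C=\{x:\|x\|_\infty\le3,\ \|Fx\|_\infty\le3\}.$$

Put $b=Q(g)$ and $s^2=\mathbb E\|b\|_2^2/(2p)$. Projecting a Gaussian vector in this way is an idea of Rothvoss (2017). The use of (7) for normal approximation follows Chatterjee (2009). Other symmetries were used for a similar purpose by Meckes and Meckes (2007).

**Lemma 5.** *We have $s^2\ge1/8$ and $\mathbb E(\mathrm{Re}\,b_j\,\mathrm{Re}\,b_k)=s^2\mathbf 1_{j=k}$. For all $z\in\mathbb C^p$, with an absolute constant $C$,*

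$$\big|\mathbb Ee^{\mathrm i\langle b,z\rangle}-e^{-s^2\|z\|_2^2/2}\big|\le C\big(\|z\|_4^2+\|Fz\|_4^2+p^{-1/4}(\|z\|_2^2+\|z\|_2^3)\big).$$

*Proof.* The set $\mathcal C$ contains an intersection of $4p$ symmetric slabs of half-width $2$. Hence $\mathbb P(g\in\mathcal C)\ge0.95^{4p}\ge e^{-p/4}$. By (8), $\mathbb E\,\mathrm{dist}(g,\mathcal C)\le\sqrt{p/2}$. Therefore

$$\mathbb E\|b\|_2\ge\sqrt{2p-1}-\sqrt{p/2}\ge\sqrt p/2,$$

and $s^2\ge1/8$.

The map $Q$ is $1$-Lipschitz and commutes with every $U\in\mathcal G$, so $Ub$ has the law of $b$. Multiplication by $\mathrm i$ gives $\mathbb Eb_j=\mathbb Eb_jb_k=0$. Modulations and translations give $\mathbb Eb_j\overline{b_k}=2s^2\mathbf 1_{j=k}$. The covariance formula follows.

Fix a unit vector $y$, and put $G=e^{\mathrm iu\langle b,y\rangle}$ and $\varphi(u)=\mathbb EG$. With $Q'$ the almost everywhere defined derivative of $Q$, let

$$\Gamma=\int_0^1Q'(g_t)Q'(g)^*\,dt.$$

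By (7), $\varphi'(u)=-u\,\mathbb E[G\langle\Gamma y,y\rangle]$. We have $\|\Gamma\|\le1$, and $U^{-1}\Gamma U$ has the law of $\Gamma$. Lemma 4 thus gives

$$\mathbb E\big|\langle\Gamma y,y\rangle-\operatorname{tr}\Gamma/(2p)\big|\le C\sqrt\Delta .$$

To handle the trace, apply (7) to $G\beta$ and $\beta$ for each real coordinate $\beta$ of $b$, and sum:

$$\mathbb E[G\|b\|_2^2]=\mathbb E[G\operatorname{tr}\Gamma]+\int_0^1\mathbb E\big[\nabla G\cdot Q'(g_t)^*b\big]\,dt .$$

The last term has modulus at most $3|u|\sqrt p$. Also, $\|b\|_2^2/(2p)$ is a $3p^{-1/2}$-Lipschitz function of $g$ with mean $s^2$. Combining these facts,

$$|\varphi'(u)+us^2\varphi(u)|\le C\big(|u|\sqrt\Delta+u^2p^{-1/2}\big).$$

Integration gives $|\varphi(u)-e^{-s^2u^2/2}|\le C(u^2\sqrt\Delta+|u|^3p^{-1/2})$. Take $z=uy$. $\square$

### 5.2. PROOF OF THEOREM 1

Assume (i). For a regular sequence, whiteness and (3) imply (4). Lemma 2, with the natural filtration, then gives (ii).

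Assume (ii) or (iii). We first prove whiteness. Take $V_j=(\epsilon_j+\epsilon_{j+h})/16$ with independent fair signs $\epsilon_j$. The weights normalize $V$, either directly or by Lemma 3(a). The fourth moments of $S_n(V)$ are bounded, so

$$\mathbb ES_n(V)^2=\frac{r_n(0)+r_n(h)}{128}\to\frac v{128}.$$

Hence $r_n(h)\to0$.

Now consider any admissible weights that are not flat. Choose $n_k\uparrow\infty$ and $\theta_k$ with $|a_{n_k}^\sharp(\theta_k)|\ge4^k$. Let $\Theta^k$, $k\ge1$, be independent stationary Markov chains on $\mathbb R/\mathbb Z$. At each step, $\Theta^k$ is redrawn uniformly with probability $n_k^{-2}$, and otherwise it moves by $\theta_k$. Each chain is regular, and hence so is

$$V_j=\sum_{k\ge1}2^{-k-3}\cos(2\pi\Theta_j^k).$$

With probability at least $1-1/n_k$, chain $k$ is not redrawn at times $1,\dots,n_k$. Given this event, it contributes

$$2^{-k-3}\,\mathrm{Re}\big(e(\Theta_0^k)\,a_{n_k}^\sharp(\theta_k)\big)$$

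to $S_{n_k}(V)$. This is an arcsine variable of amplitude at least $2^{k-3}$, independent of the other contributions. Thus $|S_{n_k}(V)|\to\infty$ in probability. Lemma 3(b) gives the last assertion of the theorem, and both (ii) and (iii) fail.

So each of (ii) and (iii) implies (i). Finally, (i) and (ii) together imply (iii), by Lemma 1. $\square$

### 5.3. PROOF OF THEOREM 2

We split the sequence into a part covered by Lemma 2 and a part of zero entropy. Paths of the second part lie close to lists of words with arbitrarily small exponential growth. Random flat weights can be made to work for all these lists at once.

For $y\in\ell^2(\mathbb Z)$, put $y^\sharp(\theta)=n^{-1/2}\sum_jy_je(j\theta)$.

*Step 1: random flat weights.* For each $n$ choose a prime $p$ with $n+1<p\le2n+2$. Take $b$ and $s$ from Lemma 5, on an auxiliary probability space with expectation $\mathbb E_*$. Let $\omega_j=\sin(\pi j/n)$ for $1\le j\le n$, and $\omega_j=0$ otherwise. Define

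$$a_{j,n}=\omega_j\,\mathrm{Re}\,b_j/s .$$

These numbers will be centred and rescaled in Step 4. They are bounded by $9$, and the vector $a_n$ is a $3$-Lipschitz function of $g$.

Let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. Two summations by parts give

$$|\omega^\sharp(\theta)|\le\frac{C\sqrt n}{1+n^2\|\theta\|^2}.\tag{9}$$

Since $\|F(\mathrm{Re}\,b)\|_\infty\le3$, Fourier inversion gives

$$|a_n^\sharp(\theta)|\le Cp^{-1/2}\sum_{k=1}^p|\omega^\sharp(\theta+k/p)|\le A$$

for every realization, with an absolute constant $A$.

Fix $h\ge0$ and $\theta$. The variable $n^{-1}\sum_j(a_{j,n}a_{j+h,n}-\mathbf 1_{h=0}\,\omega_j^2)e(j\theta)$ is centred by Lemma 5. It is $Cn^{-1/2}$-Lipschitz in $g$ and $Cn$-Lipschitz in $\theta$. Apply (8) with $t=n^{-1/4}$ on a grid of $n^2$ frequencies. By the Borel–Cantelli lemma, almost surely, for all $h\ge0$,

$$\sup_\theta\Big|\frac1n\sum_j(a_{j,n}a_{j+h,n}-\mathbf 1_{h=0}\,\omega_j^2)e(j\theta)\Big|\to0.\tag{10}$$

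*Step 2: one realization for all lists.* For real $y\in\ell^2(\mathbb Z)$, $a\in\mathbb R^n$ and $u\ne0$, put

$$\Psi(a,y)=\frac1n\sum_{t=0}^{n-1}\exp\Big(\frac{\mathrm iu}{\sqrt n}\sum_{j=1}^na_jy_{t+j}\Big),\qquad\Psi_*(y)=\mathbb E_*\Psi(a_n,y).$$

Parseval's identity gives $n^{-2}\sum_{t\in\mathbb Z}(\sum_ja_jy_{t+j})^2=\int_0^1|a^\sharp|^2|y^\sharp|^2$. By the Cauchy–Schwarz inequality,

$$|\Psi(a,y)-\Psi(a,y')|\le|u|\,\|a^\sharp\|_\infty\,n^{-1/2}\|y-y'\|_2,\tag{11}$$

$$|\Psi(a,y)-\Psi(a',y)|\le|u|\,\|y^\sharp\|_\infty\,n^{-1/2}\|a-a'\|_2.\tag{12}$$

Let $\Lambda_M$ be the nearest-point map of real $\ell^2(\mathbb Z)$ onto $\{y:\|y^\sharp\|_\infty\le M\}$. It truncates the modulus of $y^\sharp$ at $M$. It is $1$-Lipschitz, and

$$n^{-1}\|y-\Lambda_My\|_2^2=\int_0^1(|y^\sharp|-M)_+^2.\tag{13}$$

Fix rationals $u\ne0$ and $\varepsilon,M>0$, and put $\delta=\varepsilon^2/(144u^2M^2)$. As in universal source coding (Ziv (1972)), consider codebooks: nonempty sets $\mathcal B\subset\mathbb Q^N$, for some $N\ge1$, with $|\mathcal B|\le e^{\delta N}$. Let $\mathcal W_n(\mathcal B)$ consist of all concatenations of $\lfloor2n/N\rfloor$ words of $\mathcal B$, starting at position $1$ and extended by zeros. This list has at most $e^{2\delta n}$ elements.

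By (8) and (12), for each $y$ the event $|\Psi(a_n,\Lambda_My)-\Psi_*(\Lambda_My)|>\varepsilon$ has probability at most $4e^{-4\delta n}$. So, almost surely,

$$\max_{y\in\mathcal W_n(\mathcal B)}|\Psi(a_n,\Lambda_My)-\Psi_*(\Lambda_My)|\le\varepsilon\quad\text{for all large }n.\tag{14}$$

There are countably many choices of $(u,\varepsilon,M,\mathcal B)$. Fix a realization of the array for which (10) and all the statements (14) hold. This choice involves no stationary process.

*Step 3: the zero-entropy part.* Let $Y$ satisfy the assumptions of the theorem, and work on its canonical space. The theorem of Rokhlin and Sinai (1961) provides an increasing filtration $\mathcal F_j=T^{-j}\mathcal F_0$ such that $\mathcal F_\infty$ is the whole $\sigma$-field and $\mathcal F_{-\infty}$ is the Pinsker $\sigma$-field $\Pi$. The latter is $T$-invariant, and every finite-valued $\Pi$-measurable variable generates a process with zero entropy rate.

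Put $Z_j=\mathbb E(Y_j|\Pi)$. By Jensen's inequality, $Z$ satisfies (U). Let $\mathbf Z=(Z_1,\dots,Z_{2n})$, extended by zeros. By stationarity,

$$\mathbb Ee^{\mathrm iuS_n(Z)}=\mathbb E\Psi(a_n,\mathbf Z).$$

Fix rationals $u\neq0$ and $\varepsilon>0$. By (U) and (13), there is a rational $M$ such that $\mathbb E\|\mathbf Z-\Lambda_M\mathbf Z\|_2^2\le\varepsilon^2n$ for all $n$. This determines $\delta$.

Choose a $\Pi$-measurable $Z_0'$ with finitely many rational values and $\|Z_0-Z_0'\|_2\le\varepsilon/2$. Put $Z_j'=Z_0'\circ T^j$. The entropy $H_N$ of $(Z_1',\dots,Z_N')$ is $o(N)$. Let $\mathcal B$ consist of the values of this vector that have probability at least $e^{-\delta N}$. By Markov's inequality, the vector falls outside $\mathcal B$ with probability at most $H_N/(\delta N)$. For $N$ large, $\mathcal B$ is therefore a codebook and

$$\mathbb E\,\mathrm{dist}\big((Z_1,\dots,Z_N),\mathcal B\big)^2\le\varepsilon^2N.$$

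Fix such an $N$. Approximating $\mathbf Z$ block by block gives a random $W\in\mathcal W_n(\mathcal B)$ with

$$\mathbb E\|\mathbf Z-W\|_2^2\le2\varepsilon^2n+N\,\mathbb EZ_0^2\le4\varepsilon^2n$$

for large $n$. Since $\Lambda_M$ is $1$-Lipschitz, $\mathbb E\|\mathbf Z-\Lambda_MW\|_2\le3\varepsilon\sqrt n$. Apply (11) to both $\Psi$ and $\Psi_*$, and then use (14):

$$\limsup_n\big|\mathbb E\Psi(a_n,\mathbf Z)-\mathbb E\Psi_*(\mathbf Z)\big|\le(1+6A|u|)\varepsilon.\tag{15}$$

It remains to find the limit of $\mathbb E\Psi_*(\mathbf Z)$. By stationarity it equals $\mathbb E\,\mathbb E_*\exp(\mathrm iu\langle b,z\rangle/s)$, where $z_j=n^{-1/2}\omega_jZ_j$ for $1\le j\le p$. Ergodicity gives $\|z\|_2^2\to\frac12\mathbb EZ_0^2$, and square-integrability gives $\|z\|_\infty\to0$, both in probability. Next, (9) and $\|\omega^\sharp\|_2\le1$ give, for every $M'>0$,

$$\|Fz\|_\infty\le\|\mathbf Z^\sharp*\omega^\sharp\|_\infty\le CM'n^{-1/2}+\big\|(|\mathbf Z^\sharp|-M')_+\big\|_2 .$$

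By (U), $\|Fz\|_\infty\to0$ in probability. Since $\|x\|_4^2\le\|x\|_\infty\|x\|_2$, Lemma 5 and bounded convergence yield $\mathbb E\Psi_*(\mathbf Z)\to\exp(-u^2\mathbb EZ_0^2/4)$. Letting $\varepsilon\to0$ in (15), we obtain

$$\mathbb Ee^{\mathrm iuS_n(Z)}\to\exp(-u^2\mathbb EZ_0^2/4).\tag{16}$$

*Step 4: conclusion.* By (10), the spectral theorem and the mean ergodic theorem, (4) holds with $v=1/2$ for $G\in L^2$. It extends to $L^1$ by density. Lemma 2 therefore applies to $Y_0-Z_0$. As $S_n(Z)$ is $\Pi$-measurable, (16) gives

$$\mathbb Ee^{\mathrm iuS_n(Y)}=\mathbb E\Big[e^{\mathrm iuS_n(Z)}\,\mathbb E\big(e^{\mathrm iuS_n(Y-Z)}\big|\Pi\big)\Big]\to\exp(-u^2\mathbb EY_0^2/4).$$

This holds for rational $u$. It extends to all $u$ because (2) makes the characteristic functions equicontinuous.

Finally, let $\bar a_n=n^{-1}\sum_ja_{j,n}$, so that $|\bar a_n|\le An^{-1/2}$, and take

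$$w_{j,n}=1+(a_{j,n}-\bar a_n)/20.$$

These weights are admissible, flat and white, with $v=1/800$. Centring changes $S_n(Y)$ by at most $A|n^{-1}\sum_{j=1}^nY_j|=o_P(1)$, so they normalize $Y$. The assertion about $\mathcal T_n$ follows from Lemma 1. $\square$

### 5.4. PROOF OF THEOREM 3

If the weights are not flat, Section 5.2 provides both examples. Assume they are flat.

We use the theorem of Halpern and Läuchli (1966) in the following form. For every finite colouring of $\bigcup_n\{0,1\}^n\times\{0,1\}^n$, there are two perfect subtrees of the binary tree and an infinite set $I$ such that all pairs of nodes, one from each subtree and at a common level in $I$, have the same colour. A nonempty subtree is perfect if each of its nodes has two incomparable extensions in it. See Laver (1984) for this form and for its application to sequences of functions, which we adapt here.

Put

$$\varepsilon_0=\inf_{t\ge0}\ \max_{u\in\{1,2\}}\big|(1+tu^2/4)^{-1}-e^{-vu^2/4}\big|.$$

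This is positive: equality at both values of $u$ would require $e^v-1=4(e^{v/4}-1)$, and the maximum stays away from zero as $t\to\infty$. Fix $0<\varepsilon<\varepsilon_0/4$ and a finite $\varepsilon$-net of the disc $\{|z|\le A\}$.

Identify a binary word with the dyadic number in $[0,1]$ that it represents. Colour a pair $(\theta,\theta')$ at level $n$ by a point of the net within $\varepsilon$ of $a_n^\sharp(\theta+\theta')$. Let $z$ be the colour given by the theorem. The branches of the two subtrees define compact sets $E,E'\subset[0,1]$ that carry atomless probability measures $\mu,\mu'$. The derivative of $a_n^\sharp$ is $O(n^{3/2})$, so for large $n\in I$,

$$\sup_{\theta\in E,\ \theta'\in E'}|a_n^\sharp(\theta+\theta')-z|\le2\varepsilon .$$

Let $G,G'$ be independent, circularly symmetric, stationary complex Gaussian sequences with spectral measures $\mu,\mu'$. Gaussian processes with atomless spectrum are weakly mixing (Cornfeld et al. (1982), Chapter 14). Hence so is $Y_j=\mathrm{Re}(G_jG_j')$, which has variance $1/2$. For large $n\in I$,

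$$\mathbb E\big|S_n(GG')-zG_0G_0'\big|^2=\iint|a_n^\sharp(\theta+\theta')-z|^2\,d\mu\,d\mu'\le4\varepsilon^2 .$$

Conditioning on $G_0'$ shows that $\mathrm{Re}(zG_0G_0')$ has characteristic function $(1+|z|^2u^2/4)^{-1}$. It follows that

$$\max_{u\in\{1,2\}}\big|\mathbb Ee^{\mathrm iuS_n(Y)}-e^{-vu^2/4}\big|\ge\varepsilon_0-4\varepsilon>0$$

for infinitely many $n$. Thus the weights do not normalize $Y$.

By the closedness noted after (2), they also fail to normalize some centred truncation of $Y$. Rescale this truncation to be bounded by $1/8$ and apply Lemma 3(a). $\square$

### 5.5. PROOF OF PROPOSITION 1

Let $\zeta^k$, $k\ge1$, be independent stationary chains of signs. At each step, $\zeta^k$ is redrawn uniformly with probability $2^{-k}$, and otherwise it changes sign. Put $V_j=c\sum_k2^{-k/8}\zeta_j^k$, with $c$ so small that $|V_j|\le1/8$. Then $V$ is regular and

$$|\mathrm{Cov}(V_0,V_h)|\le c^2\sum_k2^{-k/4}e^{-h2^{-k}}=O(h^{-1/4}).$$

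Let $V'$ be an independent copy of $V$. Build independent binary sequences $B,B'$ from $V,V'$ as in Lemma 3, and use them for the first two components. Take any remaining components i.i.d., as in that lemma. The resulting process is regular and has the stated variance and autocovariances.

Write $\mathrm{cov}_n$ for sample covariance, and take $n=2^k$. With probability at least $e^{-2}$, neither of the two chains with index $k$ is redrawn between times $1$ and $n$. On this event their sample covariance is $\pm1$.

Multiply these two chains by signs $\epsilon$ and $\epsilon'$. This preserves the joint law and the event. It turns $\mathrm{cov}_n(V,V')$ into

$$c_0+c_1\epsilon+c_2\epsilon'+c_3\epsilon\epsilon',\qquad|c_3|=c^2n^{-1/4}.$$

At least one of the four values has modulus at least $|c_3|$. Therefore

$$\mathbb P\big(|\mathrm{cov}_n(V,V')|\ge c^2n^{-1/4}\big)\ge e^{-2}/4 .$$

Conditional independence gives $\mathrm{cov}_n(B,B')=\mathrm{cov}_n(V,V')+O_P(n^{-1/2})$.

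The empirical law minus the product of its marginals gives mass $\mathrm{cov}_n(B,B')$ to the set where the first two coordinates are $x_1^1$ and $x_1^2$. The Gram matrix of $K$ on $\prod_\ell\{x_0^\ell,x_1^\ell\}$ is positive definite. Hence $\widetilde D_n\ge c'\,\mathrm{cov}_n(B,B')^2$ for some $c'>0$, and $\sqrt n\widetilde D_n$ does not tend to zero in probability. Theorem 1(ii) and Lemma 1(b) complete the proof. $\square$

## BIBLIOGRAPHY

Ahmad, I.A. 1993. Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. *Biometrika* 80, 466–472.

Bradley, R.C., and A.R. Pruss. 2009. A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications* 119, 3300–3318.

Chatterjee, S. 2009. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* 143, 1–40.

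Chwialkowski, K., D. Sejdinovic, and A. Gretton. 2014. A wild bootstrap for degenerate kernel tests. In *Advances in Neural Information Processing Systems* 27.

Cornfeld, I.P., S.V. Fomin, and Ya.G. Sinai. 1982. *Ergodic Theory*. Springer.

Diz-Castro, D., M. Febrero-Bande, and W. González-Manteiga. 2026. Kernel-based independence and mean independence tests for weakly dependent data. ArXiv:2604.28104.

Ghoshal, D., and X. Shao. 2026. Resampling-free inference for time series via RKHS embedding. ArXiv:2601.13468.

Gordin, M.I. 1969. The central limit theorem for stationary processes. *Soviet Mathematics Doklady* 10, 1174–1176.

Hall, P., and C.C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Halpern, J.D., and H. Läuchli. 1966. A partition theorem. *Transactions of the American Mathematical Society* 124, 360–367.

Hardy, G.H., and J.E. Littlewood. 1914. Some problems of Diophantine approximation II. *Acta Mathematica* 37, 193–239.

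Herrndorf, N. 1983. Stationary strongly mixing sequences not satisfying the central limit theorem. *Annals of Probability* 11, 809–813.

Laumann, F., Z. Liu, and M. Barahona. 2026. A martingale kernel independence test. ArXiv:2605.22549.

Laver, R. 1984. Products of infinitely many perfect trees. *Journal of the London Mathematical Society* 29, 385–396.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

Makigusa, N., and K. Naito. 2020. Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. *Statistics and Probability Letters* 156, 108596.

Manfoumbi Djonguet, T.K., and G.M. Nkiet. 2022. Kernel-based method for joint independence of functional variables. ArXiv preprint, August 2022.

Meckes, E.S., and M.W. Meckes. 2007. The central limit problem for random vectors with symmetries. *Journal of Theoretical Probability* 20, 697–720.

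Peligrad, M., and W.B. Wu. 2010. Central limit theorem for Fourier transforms of stationary processes. *Annals of Probability* 38, 2009–2022.

Pfister, N., P. Bühlmann, B. Schölkopf, and J. Peters. 2018. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society Series B* 80, 5–31.

Queffélec, M. 2010. *Substitution Dynamical Systems: Spectral Analysis*, 2nd ed. Springer.

Rokhlin, V.A., and Ya.G. Sinai. 1961. Construction and properties of invariant measurable partitions. *Doklady Akademii Nauk SSSR* 141, 1038–1041.

Rothvoss, T. 2017. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing* 46, 224–234.

Rudin, W. 1959. Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* 10, 855–859.

Salem, R., and A. Zygmund. 1954. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica* 91, 245–301.

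Schmidt, W.M. 1976. *Equations over Finite Fields: An Elementary Approach*. Springer.

Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

Sudakov, V.N. 1978. Typical distributions of linear functionals in finite-dimensional spaces of higher dimension. *Soviet Mathematics Doklady* 19, 1578–1582.

Ziv, J. 1972. Coding of sources with unknown statistics II: Distortion relative to a fidelity criterion. *IEEE Transactions on Information Theory* 18, 389–394.
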